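# Tensorization of the Less Noisy Order and Universal Polar Codes for Binary Pure-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes are universal for less noisy classical channels because the less noisy order passes to tensor powers. With quantum outputs this step can fail. We determine exactly when it holds if the weaker channel $\mathsf V$ maps a bit to one of two pure states with overlap $0<F<1$. For any binary-input channel $\mathsf W$ with finite-dimensional quantum outputs, $\mathsf W^n$ is less noisy than $\mathsf V^n$ for all $n$ if and only if $\nu(\mathsf W)\le F^2/(1-F^2)$, where $\nu$ is an explicit single-letter quantity. Under this condition the low-entropy sets of polar codes are nested for every input distribution. The condition also decides whether the secrecy capacity of $\mathsf V$ against the eavesdropper $\mathsf W$ vanishes. In particular, that capacity is positive against an erasure channel with any erasure probability $0<\beta<1$. For fixed $F$ and small $\beta$, the number of channel uses needed for positive private information is then between $\Omega(1/\beta)$ and $O(\beta^{-1}\log\beta^{-1})$. So no fixed number of uses detects positive secrecy capacity, even with a binary input, a qubit receiver and a classical eavesdropper with three outputs.

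---

A code is universal for a class of channels if it is reliable on all of them. Sutter and Renes [1] proved that a polar code for a classical channel $\mathsf V$ can be used, under successive cancellation decoding, on every classical channel $\mathsf W$ that is less noisy than $\mathsf V$. Their argument rests on tensorization: if the order holds for one use, it holds for $n$ uses with arbitrarily correlated inputs. The same property makes it a single-letter question whether a classical wiretap channel has zero secrecy capacity [2].

Channels with quantum outputs enter this subject through quantum polar codes and the alignment of polarized sets. The basic example is the binary pure-state channel. It is the quantum counterpart of the binary symmetric channel [3, Example 3.8], and it describes binary phase modulation of light under pure loss. For such channels, the requirement that $\mathsf W^n$ be less noisy than $\mathsf V^n$ for every $n$ is an infinite list of conditions. It holds exactly when the wiretap channel with main channel $\mathsf V$ and eavesdropper $\mathsf W$ has zero secrecy capacity, a quantity given in general only by a regularized formula [4, 5].

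In the first part of this article we reduce the list to one inequality, for binary inputs and pure $\mathsf V$ with overlap $0<F<1$. Let $\sigma_0,\sigma_1$ be the outputs of $\mathsf W$, which may be arbitrary finite-dimensional mixed states, and let $\Pi_0,\Pi_1$ project onto their supports. The inequality is
$$
\max_{x\in\{0,1\}}\ \sum_{k\ge1}\operatorname{tr}\!\big[\sigma_x(\Pi_x\Pi_{1-x}\Pi_x)^k\big]\ \le\ \frac{F^2}{1-F^2}.
$$
It is strictly weaker than degradability and strictly stronger than the one-use order.

In the second part we apply the criterion. A binary pure-state channel with distinct outputs, however weak, permits secret communication at a positive rate against every classical eavesdropper who does not learn the input with certainty. No feedback or public discussion is needed. The blocklength at which this advantage first appears is unbounded in fixed dimension. Finally, we show that the criterion implies universality of polar codes, whereas the one-use order does not.

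*Previous work.*—The less noisy order is due to Körner and Marton [6]. Its consequence for polar codes appears in [1] and in [7]. Regularized and complete quantum versions of the order were studied in [8, 9]. Recently Hirche [10] related these orders to quantum estimation and gave quantum-input channels for which the regularized order holds but the complete order fails. In our setting the two orders coincide.

Nonadditivity for classical-input wiretap channels is known. Smith, Renes and Smolin [11] found it with a quantum eavesdropper. The closest work to ours is by Tikku, Berta and Renes [12], who showed by examples with short-block preprocessing that one quantum output, at either receiver, is enough. We determine the exact region of positive capacity, over all blocklengths and all preprocessings, for every eavesdropper on a binary pure-state channel. Unbounded superadditivity is known for the coherent information [13] and the private information [14] of quantum channels. Those constructions use dimensions that grow with the number of uses, and their eavesdropper holds the entire environment, which ours need not.

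Our proofs use two established tools: the logarithmic singularity of the entropy, as exploited by Siddhu [15], and Kosaki's variational formula for the relative entropy [16].

*Structure.*—Section I collects definitions and known facts. Section II proves the criterion. Section III treats classical eavesdroppers and the required blocklength, and Section IV treats polar codes. Section V gives examples and states what remains open.

## I. Preliminaries

All alphabets are finite and all Hilbert spaces are finite-dimensional. Entropies are in bits, $H_b$ is the binary entropy function, and $D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$. We write $[n]=\{1,\dots,n\}$ and $\bar x=1-x$.

A *channel* assigns a density operator to each classical input. Classical channels are those with diagonal outputs. Throughout, $\mathsf W$ has output system $E$ and $\mathsf V$ has output system $B$, and both have the same input alphabet. The *pure-state channel* $\mathrm{PSC}(F)$ maps $x\in\{0,1\}$ to a unit vector $\psi_x\in\mathbb C^2$, where $\langle\psi_0|\psi_1\rangle=F\ge0$. The binary erasure channel with erasure probability $\beta$ is $\mathrm{BEC}(\beta)$.

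**Definition 1.** Let $U$ denote a classical random variable jointly distributed with the input $X$.

- $\mathsf W$ is *less noisy* than $\mathsf V$, written $\mathsf W\succeq\mathsf V$, if $I(U;E)\ge I(U;B)$ for all $P_{U,X}$.
- $\mathsf W$ is *completely less noisy* than $\mathsf V$ if $I(U;ER)\ge I(U;BR)$ for every quantum system $R$ and every state of $UXR$ that is classical on $U$ and $X$.
- $\mathsf V$ is a *degraded* version of $\mathsf W$ if $\mathsf V=\mathsf T\circ\mathsf W$ for some quantum channel $\mathsf T$.

By data processing, degradation implies the complete order.

The $n$-letter private information of the wiretap channel with main channel $\mathsf V$ and eavesdropper $\mathsf W$ is
$$
P_n(\mathsf V,\mathsf W)=\sup_{P_{U,X^n}}\big[I(U;B^n)-I(U;E^n)\big].
$$
It vanishes exactly when $\mathsf W^n\succeq\mathsf V^n$.

**Proposition 1** ([4, 5])**.** The secrecy capacity is $C_s(\mathsf V,\mathsf W)=\sup_n \frac1n P_n(\mathsf V,\mathsf W)$.

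**Proposition 2** (cf. [9])**.** If $\mathsf W$ is completely less noisy than $\mathsf V$, then $\mathsf W^n\succeq\mathsf V^n$ for all $n$.

*Proof.* Apply the definition to $X_j$ with $R=E_1\cdots E_{j-1}B_{j+1}\cdots B_n$. It shows that replacing $B_j$ by $E_j$ cannot decrease the information about $U$. Do this for $j=1,\dots,n$. ∎

**Proposition 3** (cf. [15])**.** Let a system $A$ be in state $\rho$ if $U=1$ and in state $\tau$ if $U=0$, where $\Pr[U=1]=t$. Let $\Pi_\tau$ project onto the support of $\tau$. As $t\downarrow0$,
$$
I(U;A)=\operatorname{tr}[\rho(\mathbb 1-\Pi_\tau)]\;t\log\tfrac1t+O(t).
$$

*Proof.* We have $I(U;A)=H(\tau+t(\rho-\tau))-H(\tau)+O(t)$. The eigenvalues of $\tau+t(\rho-\tau)$ can be chosen analytic in $t$. Those that are positive at $t=0$ change the entropy by $O(t)$.

By first-order perturbation theory, the others equal $t\mu_i+O(t^2)$, where the $\mu_i$ are the eigenvalues of $\rho$ compressed to $\ker\tau$. Each contributes $\mu_i t\log(1/t)+O(t)$, and $\sum_i\mu_i=\operatorname{tr}[\rho(\mathbb 1-\Pi_\tau)]$. ∎

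The next statement is a finite-dimensional form of Kosaki's formula.

**Proposition 4** ([16])**.** For states $\rho,\tau$ and $t>0$, let
$$
Q_t(\rho,\tau)=\min_Y\Big\{\operatorname{tr}\!\big[\rho(\mathbb 1-Y)^\dagger(\mathbb 1-Y)\big]+\tfrac1t\operatorname{tr}\!\big[\tau YY^\dagger\big]\Big\},\tag{1}
$$
where $Y$ ranges over all operators, not necessarily Hermitian. Then
$$
D(\rho\|\tau)\,\ln 2=\int_0^\infty\Big(\frac1{1+t}-Q_t(\rho,\tau)\Big)\frac{dt}{t}.
$$

*Proof.* Write $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\tau=\sum_j\mu_j|f_j\rangle\langle f_j|$. Put $o_{ji}=\langle f_j|e_i\rangle$ and $y_{ji}=\langle f_j|Y|e_i\rangle$. The objective in (1) is
$$
\sum_{i,j}\big(\lambda_i|o_{ji}-y_{ji}|^2+t^{-1}\mu_j|y_{ji}|^2\big).
$$
Minimizing each term gives $Q_t=\sum_{i,j}|o_{ji}|^2\lambda_i\mu_j/(t\lambda_i+\mu_j)$, where terms with $\lambda_i=0$ are zero. For $\lambda>0$,
$$
\int_0^\infty\Big(\frac{\lambda}{1+t}-\frac{\lambda\mu}{t\lambda+\mu}\Big)\frac{dt}t=\lambda\ln\frac\lambda\mu ,
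$$
with value $+\infty$ if $\mu=0$. Summing with the weights $|o_{ji}|^2$ proves the formula. ∎

**Proposition 5** ([17])**.** If all pairs of outputs of a channel $x\mapsto\rho_x$ satisfy $\frac12\|\rho_x-\rho_{x'}\|_1\le\eta$, then $I(U;B)\le\eta\,I(U;X)$ for all $P_{U,X}$.

This is the classical-input case of the result in [17] that the relative entropy contraction coefficient of a quantum channel is at most its trace distance contraction coefficient.

We now introduce the quantity that appears in the criterion.

**Definition 2.** Let $\mathsf W$ be a binary-input channel with outputs $\sigma_0,\sigma_1$ and support projectors $\Pi_0,\Pi_1$. Set
$$
\nu_x(\mathsf W)=\sum_{k\ge1}\operatorname{tr}\!\big[\sigma_x(\Pi_x\Pi_{\bar x}\Pi_x)^k\big]\in[0,\infty],
\qquad \nu(\mathsf W)=\max_x\nu_x(\mathsf W).
$$

To evaluate it we use Jordan's lemma on pairs of projectors [18]. The output space is an orthogonal sum of blocks $\mathcal H_i$ of dimension one or two, each invariant under $\Pi_0$ and $\Pi_1$. On each block, $\Pi_x$ either vanishes or projects onto a unit vector $a_{i,x}$. On a two-dimensional block both vectors exist, and we may take $c_i=\langle a_{i,0}|a_{i,1}\rangle\in(0,1)$. Define
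$$
\kappa_i=\begin{cases}c_i^2/(1-c_i^2)&\text{if }\dim\mathcal H_i=2,\\ \infty&\text{if }\mathcal H_i\text{ lies in both supports},\\ 0&\text{otherwise.}\end{cases}
$$

The state $\sigma_x$ need not be block diagonal. However, its compression to $\mathcal H_i$ has the form $p_x(i)|a_{i,x}\rangle\langle a_{i,x}|$. Here $p_x$ is a probability distribution that vanishes exactly on the blocks where $\Pi_x$ does. Summing the geometric series in each block gives
$$
\nu_x(\mathsf W)=\sum_i p_x(i)\,\kappa_i.\tag{2}
$$
Thus $\nu(\mathsf W)=\infty$ exactly when the two supports share a nonzero vector, and in that case both $\nu_0$ and $\nu_1$ are infinite. For $\mathrm{PSC}(F)$ with $F<1$ we have $\nu_0=\nu_1=F^2/(1-F^2)$.

## II. Tensorization for Pure-State Channels

We first derive a necessary condition that holds for arbitrary binary-input channels. The sender usually transmits a uniformly random string of Hamming weight one, and on rare occasions transmits the all-zero string. By Proposition 3, the leading term of a receiver's information is its probability of recognizing the all-zero string with no false alarms. This probability can be computed exactly.

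For a channel $\mathsf W$ with outputs $\sigma_0,\sigma_1$, define
$$
\tau_n=\frac1n\sum_{j=1}^n\sigma_0^{\otimes(j-1)}\otimes\sigma_1\otimes\sigma_0^{\otimes(n-j)},
\qquad
d_n(\mathsf W)=\operatorname{tr}\!\big[\sigma_0^{\otimes n}(\mathbb 1-\Pi_{\tau_n})\big].
$$

**Proposition 6.** Let $i_1,\dots,i_n$ be independent with distribution $p_0$. Then, with $1/\infty=0$,
$$
d_n(\mathsf W)=\mathbb E\Big[\frac1{1+\kappa_{i_1}+\dots+\kappa_{i_n}}\Big].\tag{3}
$$
Moreover, if $d_n(\mathsf V)>d_n(\mathsf W)$, then $P_n(\mathsf V,\mathsf W)>0$.

*Proof.* The support of $\tau_n$ is the sum of the subspaces
$$
T_j=\operatorname{ran}\big(\Pi_0^{\otimes(j-1)}\otimes\Pi_1\otimes\Pi_0^{\otimes(n-j)}\big),\qquad j\in[n].
$$
Each $T_j$ is the direct sum of its intersections with the product blocks $\mathcal H_{i_1}\otimes\dots\otimes\mathcal H_{i_n}$. Hence $\Pi_{\tau_n}$ is block diagonal, and only the diagonal blocks of $\sigma_0^{\otimes n}$ contribute to $d_n$.

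Fix a product block of positive weight $\prod_jp_0(i_j)$, and let $a=a_{i_1,0}\otimes\dots\otimes a_{i_n,0}$. The block contributes its weight times the squared distance from $a$ to $\sum_jT_j$. There are three cases for each position $j$.

- If $\kappa_{i_j}=\infty$, then $a\in T_j$, so the distance is zero.
- If $\kappa_{i_j}=0$, then $T_j$ meets the block only in zero.
- Otherwise $a_{i_j,1}=c_{i_j}a_{i_j,0}+(1-c_{i_j}^2)^{1/2}a_{i_j,0}^\perp$ for a unit vector $a_{i_j,0}^\perp\perp a_{i_j,0}$. So $T_j$ meets the block in the line spanned by $a+\kappa_{i_j}^{-1/2}f_j$, where $f_j$ is $a$ with its $j$th factor replaced by $a_{i_j,0}^\perp$.

Suppose that the first case never occurs. The vectors $a$ and $f_j$ are orthonormal, so the squared distance is
$$
\min_{\lambda}\Big\{\Big|1-\sum_j\lambda_j\Big|^2+\sum_j\frac{|\lambda_j|^2}{\kappa_{i_j}}\Big\}=\frac1{1+\sum_j\kappa_{i_j}},
$$
where the sums run over positions of the third kind. The lower bound is the Cauchy–Schwarz inequality, and it is attained at $\lambda_j=\kappa_{i_j}/(1+\sum_l\kappa_{i_l})$. This proves (3).

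For the last claim, send $0^n$ if $U=1$ and a uniform string of weight one if $U=0$, with $\Pr[U=1]=t$. Proposition 3 gives
$$
I(U;B^n)-I(U;E^n)=\big(d_n(\mathsf V)-d_n(\mathsf W)\big)\,t\log\tfrac1t+O(t),
$$
which is positive for small $t>0$. ∎

Two special cases show the mechanism:
$$
d_n(\mathrm{BEC}(\beta))=(1-\beta)^n,\qquad d_n(\mathrm{PSC}(F))=\frac1{1+nF^2/(1-F^2)}.\tag{4}
$$
To exclude every string of weight one, the receiver of the erasure channel must see every position. The receiver of the pure states can exclude them all with one joint measurement, whose success probability decays only like $1/n$.

**Proposition 7.** Let $\mathsf W$ and $\mathsf V$ be any binary-input channels with $\mathsf W^n\succeq\mathsf V^n$ for all $n$. Then $\nu_x(\mathsf W)\le\nu_x(\mathsf V)$ for $x=0,1$.

*Proof.* By relabeling the inputs it suffices to treat $x=0$. Suppose that $\nu_0(\mathsf V)<s<\nu_0(\mathsf W)$ for some finite $s$. By (2), (3) and Jensen's inequality,
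$$
d_n(\mathsf V)\ge\frac1{1+n\nu_0(\mathsf V)}.
$$
For $\mathsf W$, choose a finite $M$ such that $\min\{\kappa_i,M\}$ has mean greater than $s$ under $p_0$. Hoeffding's inequality gives $\Pr[\sum_j\kappa_{i_j}<ns]\le e^{-\gamma n}$ for some $\gamma>0$. Therefore
$$
d_n(\mathsf W)\le\frac1{1+ns}+e^{-\gamma n}.
$$
The two fractions differ by at least a constant multiple of $1/n$, so $d_n(\mathsf V)>d_n(\mathsf W)$ for large $n$. By Proposition 6 this contradicts the hypothesis. ∎

When $\mathsf V$ is pure, this condition is also sufficient. There need not be a physical map from $E$ to $B$. Instead we transfer the test operators of (1) from $B$ to $E$.

**Proposition 8.** Let $\mathsf V=\mathrm{PSC}(F)$ with $0<F<1$, and let $\mathsf W$ be a binary-input channel with $\nu(\mathsf W)\le\nu(\mathsf V)$. Then $\mathsf W$ is completely less noisy than $\mathsf V$.

*Proof.* Fix a system $R$. For operators $Y$ on $BR$ and $\tilde Y$ on $ER$, define the following operators on $R$:
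$$
\mathcal V_x(Y)=\langle\psi_x|Y|\psi_x\rangle,\qquad
\mathcal W_x(\tilde Y)=\operatorname{tr}_E[(\sigma_x\otimes\mathbb 1)\tilde Y].
$$
We claim that for every $Y$ there is a $\tilde Y$ such that, for both values of $x$,
$$
\mathcal W_x(\tilde Y)=\mathcal V_x(Y),\qquad
\mathcal W_x(\tilde Y^\dagger\tilde Y)\le\mathcal V_x(Y^\dagger Y),\qquad
\mathcal W_x(\tilde Y\tilde Y^\dagger)\le\mathcal V_x(YY^\dagger).\tag{5}
$$

Write $y_{xx'}=\langle\psi_x|Y|\psi_{x'}\rangle$, which is an operator on $R$. The vectors $\psi_x$ and $\psi_x^\perp=(\psi_{\bar x}-F\psi_x)/\sqrt{1-F^2}$ form an orthonormal basis of $B$. Put
$$
l_x=\langle\psi_x^\perp|Y|\psi_x\rangle=\frac{y_{\bar xx}-Fy_{xx}}{\sqrt{1-F^2}},\qquad
r_x=\langle\psi_x|Y|\psi_x^\perp\rangle=\frac{y_{x\bar x}-Fy_{xx}}{\sqrt{1-F^2}}.
$$
Inserting this basis between the two factors gives
$$
\mathcal V_x(Y^\dagger Y)=y_{xx}^\dagger y_{xx}+l_x^\dagger l_x,\qquad
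\mathcal V_x(YY^\dagger)=y_{xx}y_{xx}^\dagger+r_xr_x^\dagger.\tag{6}
$$

Since $\nu(\mathsf W)<\infty$, no block $\mathcal H_i$ lies in both supports. We define $\tilde Y=\bigoplus_i\tilde Y_i$, with $\tilde Y_i$ acting on $\mathcal H_i\otimes R$, as follows.

- On a block orthogonal to both supports, $\tilde Y_i=0$.
- On a one-dimensional block in the support of $\sigma_x$, $\tilde Y_i=y_{xx}$. Such a block has $p_{\bar x}(i)=0$.
- On a two-dimensional block, the vectors $a_{i,0},a_{i,1}$ are a basis, so we may prescribe
$$
\langle a_{i,x}|\tilde Y_i|a_{i,x}\rangle=y_{xx},\qquad
\langle a_{i,\bar x}|\tilde Y_i|a_{i,x}\rangle=\frac{c_i}{F}\,y_{\bar xx}\qquad(x=0,1).
$$

In a two-dimensional block, the analogue of $l_x$ is
$$
\frac{(c_i/F)\,y_{\bar xx}-c_i\,y_{xx}}{\sqrt{1-c_i^2}}=\sqrt{\frac{\kappa_i}{\nu(\mathsf V)}}\;l_x,
$$
and $r_x$ is scaled by the same factor. The operators $\tilde Y$, $\tilde Y^\dagger\tilde Y$ and $\tilde Y\tilde Y^\dagger$ are block diagonal, so only the diagonal blocks of $\sigma_x$ enter $\mathcal W_x$. Averaging with the weights $p_x(i)$ and using (2), we find $\mathcal W_x(\tilde Y)=y_{xx}$ and
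$$
\mathcal W_x(\tilde Y^\dagger\tilde Y)=y_{xx}^\dagger y_{xx}+\frac{\nu_x(\mathsf W)}{\nu(\mathsf V)}\,l_x^\dagger l_x,\qquad
\mathcal W_x(\tilde Y\tilde Y^\dagger)=y_{xx}y_{xx}^\dagger+\frac{\nu_x(\mathsf W)}{\nu(\mathsf V)}\,r_xr_x^\dagger.
$$
Comparison with (6) proves (5).

Now let $\omega=\sum_x|x\rangle\langle x|\otimes\omega_x$ and $\xi=\sum_x|x\rangle\langle x|\otimes\xi_x$ be states of $XR$. Write $\mathsf V(\omega)=\sum_x|\psi_x\rangle\langle\psi_x|\otimes\omega_x$, and similarly for $\xi$ and for $\mathsf W$. For the pair $\mathsf V(\omega),\mathsf V(\xi)$, the objective in (1) equals
$$
\sum_x\operatorname{tr}\!\Big[\omega_x\big(\mathbb 1-\mathcal V_x(Y)-\mathcal V_x(Y)^\dagger+\mathcal V_x(Y^\dagger Y)\big)\Big]
+\frac1t\sum_x\operatorname{tr}\!\big[\xi_x\mathcal V_x(YY^\dagger)\big].
$$
The objective for $\mathsf W(\omega),\mathsf W(\xi)$ at $\tilde Y$ has the same form. Since $\omega_x,\xi_x\ge0$, it is no larger, by (5). Hence $Q_t(\mathsf W(\omega),\mathsf W(\xi))\le Q_t(\mathsf V(\omega),\mathsf V(\xi))$ for every $t>0$, and Proposition 4 yields
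$$
D(\mathsf W(\omega)\|\mathsf W(\xi))\ge D(\mathsf V(\omega)\|\mathsf V(\xi)).
$$
Finally, take $\omega$ to be the state of $XR$ given $U=u$, and $\xi$ the average state. Averaging over $u$ gives $I(U;ER)\ge I(U;BR)$. ∎

Together these statements give our main result.

**Theorem 9.** Let $\mathsf V=\mathrm{PSC}(F)$ with $0<F<1$, and let $\mathsf W$ be any binary-input channel with finite-dimensional outputs. The following are equivalent.

(a) $\nu(\mathsf W)\le F^2/(1-F^2)$.

(b) $\mathsf W$ is completely less noisy than $\mathsf V$.

(c) $\mathsf W^n\succeq\mathsf V^n$ for all $n$.

(d) $C_s(\mathsf V,\mathsf W)=0$.

*Proof.* The implications (a)⇒(b), (b)⇒(c) and (c)⇒(a) are Propositions 8, 2 and 7. Proposition 1 gives (c)⇔(d). ∎

So whenever any coding scheme achieves a positive secret rate, the preprocessing of Proposition 6 also achieves one.

## III. Classical Eavesdroppers

For a classical binary-input channel, $\nu$ is either $0$ or $\infty$. This gives a complete answer for every input alphabet.

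**Corollary 10.** Let $\mathsf V$ have pure outputs and let $\mathsf W$ be classical, on any finite input alphabet. Then $C_s(\mathsf V,\mathsf W)=0$ if and only if $\mathsf V$ is a degraded version of $\mathsf W$.

*Proof.* Degradation implies $C_s=0$ by data processing.

Conversely, assume $C_s=0$, and let $x,x'$ be distinct inputs that can produce the same output of $\mathsf W$. Restrict both channels to $\{x,x'\}$, which preserves the order at every blocklength. The restriction of $\mathsf W$ has $\nu=\infty$. By Proposition 7 so does the restriction of $\mathsf V$, and hence its two pure states coincide. Thus every possible output of $\mathsf W$ determines the output state of $\mathsf V$, and the degrading map prepares that state. ∎

For mixed outputs we obtain a dichotomy.

**Corollary 11.** Let $\mathsf V$ be any binary-input channel, with outputs $\rho_0,\rho_1$. There is a $\beta>0$ with $\mathrm{BEC}(\beta)^n\succeq\mathsf V^n$ for all $n$ if and only if the supports of $\rho_0$ and $\rho_1$ share a nonzero vector.

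*Proof.* If they share a unit vector $v$, then $\beta|v\rangle\langle v|\le\rho_x$ for both $x$ and some $\beta\in(0,1)$. Prepare $v$ on an erasure, and prepare $(\rho_x-\beta|v\rangle\langle v|)/(1-\beta)$ on output $x$. This degrades $\mathrm{BEC}(\beta)$ to $\mathsf V$.

Otherwise $\nu(\mathsf V)<\infty=\nu(\mathrm{BEC}(\beta))$ for every $\beta>0$, and Proposition 7 applies. ∎

We next determine, up to a logarithmic factor for fixed $F$, how many uses the pure-state receiver needs in order to gain an advantage.

**Theorem 12.** Let $\mathsf V=\mathrm{PSC}(F)$ and $\mathsf W=\mathrm{BEC}(\beta)$ with $F,\beta\in(0,1)$. Then
$$
P_n(\mathsf V,\mathsf W)=0\quad\text{if}\quad n\le\frac{2F^2}{5\beta},
\qquad\qquad
P_n(\mathsf V,\mathsf W)>0\quad\text{if}\quad n\ge\frac2\beta\ln\frac1{\beta(1-F^2)}.
$$

*Proof.* For the second statement, (4) and the bound $ne^{-\beta n/2}\le2/(e\beta)<1/\beta$ give
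$$
\frac{d_n(\mathsf W)}{d_n(\mathsf V)}\le\frac{n\,e^{-\beta n}}{1-F^2}<\frac{e^{-\beta n/2}}{\beta(1-F^2)}\le1 .
$$
Proposition 6 then applies.

For the first statement, fix $P_{U,X^n}$. We compare the amounts of information that the two channels lose. For $S\subseteq[n]$ put
$$
L(S)=I(U;X_S|X_{S^{\mathsf c}}),\qquad \Lambda=I(U;X^n)-I(U;B^n).
$$
If $S$ is the random set of erased positions, then $I(U;X^n)-I(U;E^n)=\mathbb E\,L(S)$.

Let $|S|=k\ge1$. Any two outputs of $\mathsf V^k$ have overlap at least $F^k$, so their trace distance is at most $\sqrt{1-F^{2k}}\le1-F^{2k}/2$. We use data processing, and then Proposition 5 conditioned on the classical variable $X_{S^{\mathsf c}}$:
$$
I(U;B^n)\le I(U;X_{S^{\mathsf c}})+I(U;B_S|X_{S^{\mathsf c}})\le I(U;X_{S^{\mathsf c}})+\Big(1-\frac{F^{2k}}2\Big)L(S).
$$
This says that $L(S)\le2F^{-2k}\Lambda$. Since $L(\emptyset)=0$,
$$
\mathbb E\,L(S)\le2\Lambda\sum_{k\ge1}\binom nk\Big(\frac\beta{F^2}\Big)^k\le2\Lambda\big(e^{n\beta/F^2}-1\big)\le\Lambda,
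$$
where the last step uses $e^{2/5}<3/2$. Hence $I(U;E^n)\ge I(U;B^n)$. ∎

The unbounded blocklength persists when all outputs have full rank.

**Corollary 13.** For every $n_0$ there is a binary-input wiretap channel with $P_n=0$ for all $n\le n_0$ and $C_s>0$. Its main channel has full-rank qubit outputs. Its eavesdropper is classical, with three outputs and strictly positive transition probabilities.

*Proof.* Fix $F\in(0,1)$ and $0<\beta\le2F^2/(5n_0)$. Flip the input with probability $\theta\in(0,\frac12)$ before it enters the two channels of Theorem 12. The resulting outputs have the stated form.

The flips can be absorbed into $P_{U,X^n}$, so $P_n=0$ for $n\le n_0$. At $\theta=0$, some blocklength and input distribution give positive private information. By continuity they still do so for small $\theta>0$. ∎

## IV. Universality for Pure-State Channels

Let $n$ be a power of two, let $X^n$ be i.i.d. with distribution $P_X$ on $\{0,1\}$, and put
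$$
U^n=G_nX^n,\qquad G_n=\begin{pmatrix}1&1\\0&1\end{pmatrix}^{\otimes\log n}.
$$
As in [1], a polar code for $\mathsf V$ is specified by the low-entropy set
$$
\mathcal D_\epsilon^n(X|B)=\{i\in[n]:H(U_i|U^{i-1},B^n)\le\epsilon\},
$$
and $\mathcal D_\epsilon^n(X|E)$ is defined in the same way for $\mathsf W$. For uniform $P_X$ and fixed $\epsilon\in(0,1)$, the polarization theorem [19, 20] states that
$$
|\mathcal D_\epsilon^n(X|B)|=nI(X;B)+o(n).\tag{7}
$$

**Corollary 14.** Let $\mathsf V=\mathrm{PSC}(F)$ with $0<F<1$, and let $\mathsf W$ be a binary-input channel with $\nu(\mathsf W)\le F^2/(1-F^2)$. Then $\mathcal D_\epsilon^n(X|B)\subseteq\mathcal D_\epsilon^n(X|E)$ for all $n$, $\epsilon$ and $P_X$. The same holds if $G_n$ is replaced by any invertible binary matrix.

*Proof.* Condition on $U^{i-1}=u^{i-1}$ and apply Theorem 9(c) with auxiliary variable $U_i$. Averaging gives $I(U_i;E^n|U^{i-1})\ge I(U_i;B^n|U^{i-1})$, which orders the conditional entropies. ∎

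For classical channels the one-use order already implies this inclusion [1]. With a pure-state channel it does not, even if $o(n)$ exceptional indices are allowed. The proof uses parity preprocessing, a source of nonadditivity also found in [12].

**Proposition 15.** Let $\mathsf V=\mathrm{PSC}(F)$ with $0<F<1$, and let $\mathsf W=\mathrm{BEC}(\beta)$ with
$$
\frac{1-F^2}{F}\operatorname{artanh}F\ \le\ 1-\beta\ <\ \sqrt{1-F^2}.\tag{8}
$$
Then $\mathsf W\succeq\mathsf V$. However, for uniform input and every fixed $\epsilon\in(0,1)$,
$$
|\mathcal D_\epsilon^n(X|B)\setminus\mathcal D_\epsilon^n(X|E)|=\Omega(n).
$$

The range (8) is nonempty for every $F$: with $F=\tanh u$, this is the inequality $u<\sinh u$. One example is $F=3/5$ and $\beta=1/4$.

*Proof.* Put $\delta=\sqrt{1-F^2}$ and $g(z)=(\ln2)H_b(\frac{1+z}2)$. For an input with $P_X(0)=\frac{1+z}2$, let $r=\sqrt{F^2+\delta^2z^2}$. Then
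$$
\Delta(z):=(\ln2)\big[I(X;E)-I(X;B)\big]=(1-\beta)g(z)-g(r).
$$
Using $g'(z)=-\operatorname{artanh}z$ and $1-r^2=\delta^2(1-z^2)$, we obtain for $|z|<1$
$$
-(1-z^2)\frac{d^2}{dz^2}g(r)=1-F^2\,\frac{r-(1-r^2)\operatorname{artanh}r}{r^3}
=1-F^2\sum_{k\ge1}\frac{2r^{2k-2}}{4k^2-1}.
$$
This expression decreases in $r$. Its maximum is therefore attained at $r=F$, where it equals the left side of (8). Since $-(1-z^2)g''(z)=1$, the function $\Delta$ is concave. If $z_u$ describes $P_{X|U=u}$, then
$$
(\ln2)\big[I(U;E)-I(U;B)\big]=\Delta(\mathbb E z_U)-\mathbb E\Delta(z_U)\ge0 .
$$
Hence $\mathsf W\succeq\mathsf V$.

Now let $m\ge2$ be a power of two and let $T=X_1\oplus\dots\oplus X_m$ for uniform inputs. Then $I(T;E^m)=(1-\beta)^m$. Choose a basis in which
$$
\psi_x=\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle,\qquad p=\frac{1-F}2 .
$$
For $e\in\{0,1\}^m$, let $\bar e$ be its complement and put $w(e)=p^{|e|}(1-p)^{m-|e|}$. Given $T=b$, the state of $B^m$ is
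$$
\sum_e\Big(w(e)\,|e\rangle\langle e|+(-1)^b\sqrt{w(e)w(\bar e)}\;|e\rangle\langle\bar e|\Big).
$$
It is block diagonal with respect to the pairs $\{e,\bar e\}$, and the block probabilities do not depend on $b$. On blocks with $|e|=m/2$, the states for $b=0$ and $b=1$ are orthogonal. Therefore
$$
I(T;B^m)\ge\binom m{m/2}\big(p(1-p)\big)^{m/2}\ge\frac{\delta^m}{m+1}.
$$
Because $\delta>1-\beta$, we can fix $m$ such that $I(T;B^m)>I(T;E^m)$.

We have $G_n=G_m\otimes G_{n/m}$, and the first row of $G_m$ consists of ones. So the first $n/m$ entries of $U^n$ are the polar transform of $n/m$ independent copies of $T$. Apply (7) to the channels $T\to B^m$ and $T\to E^m$. Among these indices, at least
$$
\frac nm\big[I(T;B^m)-I(T;E^m)\big]-o(n)
$$
lie in $\mathcal D_\epsilon^n(X|B)$ but not in $\mathcal D_\epsilon^n(X|E)$. ∎

## V. Discussion

For a binary pure-state channel, the classical implication from the less noisy order to universality holds once the one-use hypothesis is replaced by $\nu(\mathsf W)\le\nu(\mathsf V)$. Proposition 15 shows that this hypothesis is strictly stronger than the one-use order.

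It is also strictly weaker than degradability. Let $\mathsf W$ act as $\mathrm{PSC}(c)$ with probability $\lambda>0$ and reveal the input otherwise, with a flag indicating which happened. Then $\nu(\mathsf W)=\lambda c^2/(1-c^2)$. A degrading map would have to send the two states of overlap $c$ to $\psi_0$ and $\psi_1$, because pure states are extreme points. Monotonicity of the fidelity then forces $c\le F$. For $F<c<1$ and small $\lambda$, the criterion therefore holds without degradation.

The criterion has a simple optical form. Suppose that the receiver obtains the coherent states $|\pm\alpha\rangle$ with mean photon number $N_B=|\alpha|^2>0$. Suppose that the eavesdropper obtains the same modulation with a random mean photon number $N_E$. We assume that $N_E$ is known to her, takes finitely many values, and is drawn independently of the input in each use. By Theorem 9, the secrecy capacity with this modulation is positive if and only if
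$$
\mathbb E\Big[\frac1{e^{4N_E}-1}\Big]>\frac1{e^{4N_B}-1}.
$$
In the weak-signal limit, this compares $N_B$ with the harmonic mean of $N_E$.

Several questions remain open. Theorem 9 decides whether the secrecy capacity is positive but does not give its value, and the rates produced by Proposition 6 can be very small. For mixed $\mathsf V$, Proposition 7 is only a necessary condition. For larger input alphabets we have an exact answer only when the main channel is pure and the eavesdropper is classical. We do not claim that the criterion is necessary for the nesting of polar codes in Corollary 14. Finally, we do not know whether the logarithm in Theorem 12 is needed.

## References

[1] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," IEEE Trans. Inf. Theory **24**, 339 (1978).

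[3] J. M. Renes, D. Sutter and S. H. Hassani, "Alignment of polarized sets," arXiv:1411.7925.

[4] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," IEEE Trans. Inf. Theory **51**, 44 (2005).

[5] N. Cai, A. Winter and R. W. Yeung, "Quantum privacy and quantum wiretap channels," Probl. Inf. Transm. **40**, 318 (2004).

[6] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai (Keszthely, 1975).

[7] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495.

[8] S. Watanabe, "Private and quantum capacities of more capable and less noisy quantum channels," Phys. Rev. A **85**, 012326 (2012).

[9] C. Hirche, C. Rouzé and D. Stilck França, "On contraction coefficients, partial orders and approximation of capacities for quantum channels," Quantum **6**, 862 (2022).

[10] C. Hirche, "Quantum estimation, channel orders, and private capacity," arXiv:2610.03706.

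[11] G. Smith, J. M. Renes and J. A. Smolin, "Structured codes improve the Bennett-Brassard-84 quantum key rate," Phys. Rev. Lett. **100**, 170502 (2008).

[12] A. Tikku, M. Berta and J. M. Renes, "Non-additivity in classical-quantum wiretap channels," IEEE J. Sel. Areas Inf. Theory **1**, 526 (2020).

[13] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García and S. Strelchuk, "Unbounded number of channel uses may be required to detect quantum capacity," Nat. Commun. **6**, 6739 (2015).

[14] D. Elkouss and S. Strelchuk, "Superadditivity of private information for any number of uses of the channel," Phys. Rev. Lett. **115**, 040501 (2015).

[15] V. Siddhu, "Entropic singularities give rise to quantum transmission," Nat. Commun. **12**, 5750 (2021).

[16] H. Kosaki, "Relative entropy of states: a variational expression," J. Operator Theory **16**, 335 (1986).

[17] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," Commun. Math. Phys. **405**, 208 (2024).

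[18] P. R. Halmos, "Two subspaces," Trans. Amer. Math. Soc. **144**, 381 (1969).

[19] E. Arıkan, "Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," IEEE Trans. Inf. Theory **55**, 3051 (2009).

[20] M. M. Wilde and S. Guha, "Polar codes for classical-quantum channels," IEEE Trans. Inf. Theory **59**, 1175 (2013).
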